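# Fictitious play with bootstrap particle filters: which equilibria can a robot team keep?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sharp limit is established on extending the convergence results of Smyrnakis and Veres from extended Kalman filters to particle filters. Each robot tracks every other robot with a bootstrap filter that resamples multinomially in every round, and plays a best response. The number of particles is fixed, and may be any number above an explicit threshold. In every finite game, play then settles on a strict Nash equilibrium with positive probability if and only if each player's action remains a best response when up to two opponents deviate arbitrarily. Adding particles does not change this criterion. In a simple common-reward task, teams of at most four robots almost surely never settle, while teams of five or more can. In every two-player, two-action game with two strict equilibria, and for every fixed number of particles, play almost surely passes between the two equilibria infinitely often.

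**Keywords:** Robot team coordination; Fictitious play; Particle filters; Fault tolerance; Recurrence

## 1. Introduction

Robots that share a task often have to agree on a joint action without a central controller. When the task is written as a potential game, a learning rule can serve as their negotiation protocol. Such a protocol should find an agreement and then keep it.

Classic fictitious play keeps every strict equilibrium that it plays in a two-player game [1], and its beliefs approach equilibrium in common-reward games [2]. It can, however, be exponentially slow [3]. To make beliefs more responsive, Smyrnakis and Leslie [4] gave each opponent hidden propensities that follow a Gaussian random walk, and tracked them with a particle filter. Smyrnakis and Veres [5] replaced that filter by the cheaper extended Kalman filter (EKF). They state that strict equilibria are absorbing for the resulting process and that it converges in potential games. They also point out that [4] has no convergence proof, and they compare the two algorithms experimentally, using up to 1000 particles.

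Both filters approximate the same model, and the particle filter becomes exact over any fixed horizon as the number of particles grows. One may therefore hope to extend the conclusions of [5] to a sufficiently large particle filter. A randomised filter can err in any given round, so the meaningful question is whether the deviations from equilibrium eventually stop.

This paper determines exactly when they can stop, for the bootstrap filter [6] with multinomial resampling and a fixed number of particles above an explicit threshold. The strict equilibria that can be kept are those that are 2-fault tolerant, a notion due to Eliaz [7]. In particular, the extension fails in the two-robot coordination games of [5]. The EKF statements of [5] are neither used nor tested here.

The closest result on the filtering side is by Gerber [8], who shows that a particle filter of fixed size can make large errors infinitely often. His argument uses a probability of error that is bounded below in every round. In the present model that probability tends to zero, and the outcome depends on how many filters must err together. Time-average consistency results such as [9] do not address this question.

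The mechanism is as follows. A confident filter gives its particles almost equal weights. It then behaves like a neutral population, which stays together and wanders as a single random walk, as Moran [10] and Kingman [11] found in genetics. Simultaneous errors of $d$ filters resemble returns of a $d$-dimensional walk to the origin. By Pólya's theorem [12], such returns recur exactly when $d\le2$. The main work is to control the resampling near the boundary of the confident region, especially where several actions compete.

Section 2 gives the game-theoretic definitions and Section 3 describes the algorithm. Section 4 contains the results, Section 5 applies them to coordination tasks, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Game theoretical definitions

There are $I\ge2$ players. Player $i$ has a finite action set $S^i$ with $|S^i|\ge2$, and a reward $r^i(s^i,s^{-i})$, extended multilinearly to mixed strategies. A joint action $s$ is a *strict Nash equilibrium* if every $s^i$ is the unique best response to $s^{-i}$.

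A joint action $s$ is *2-fault tolerant* if, for every $i$, the action $s^i$ is a best response to every pure $\tilde s^{-i}$ that differs from $s^{-i}$ in at most two coordinates. Ties are allowed in this definition.

Play *settles on* $s$ if $s$ is played in all but finitely many rounds.

## 3. The learning process

### 3.1 Fictitious play and particle filters

In the model of [4, 5], an opponent's propensity vector $q$ receives an $\mathcal N(0,\chi^2\mathrm{Id})$ increment in each round. Action $a$ has likelihood
$$h_a(q)=\frac{e^{q_a/\tau}}{\sum_b e^{q_b/\tau}},$$
where $\chi,\tau>0$. Each player $i$ keeps, for each opponent $j$, a cloud of $N$ particles in $\mathbb R^{S^j}$. The initial clouds are arbitrary, and different filters use independent random numbers. Round $t$ has four steps.

1. Every particle receives an independent $\mathcal N(0,\chi^2\mathrm{Id})$ noise vector. This gives the predicted cloud $Q_t^1,\dots,Q_t^N$.
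2. The belief about the opponent is $\sigma_t(a)=N^{-1}\sum_m h_a(Q_t^m)$.
3. Each player plays a best response to the product of its beliefs, with any tie-breaking rule.
4. After observing action $a$, a filter draws $N$ particles independently from its predicted cloud, with weights $w_m\propto h_a(Q_t^m)$.

The comparison in [5] does not specify a resampling scheme. All results below concern the standard scheme in step 4. The threshold on the number of particles is
$$N\ \ge\ 4\max_j|S^j|\;e^{8\chi^2/\tau^2}.\tag{1}$$
For four actions, $\chi^2=0.1$ and $\tau=1$, it requires 36 particles. From now on we rescale so that $\tau=1$.

### 3.2 Filters with constant observations

A filter is *steady* if it observes the same action in every round. Label that action $0$ and the others $1,\dots,k$. Put
$$\nu_b=e_0-e_b,\qquad D_b(q)=\langle\nu_b,q\rangle=q_0-q_b,\qquad u(q)=\min_{1\le b\le k}D_b(q).$$
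The *margin* of the filter is $U_t=\min_m u(Q_t^m)$. Since $1/h_0=1+\sum_b e^{-D_b}$,
$$h_0(q)\le e^{u(q)},\qquad 1-\sigma_t(0)\le k e^{-U_t}.\tag{2}$$

## 4. The main results

The following three propositions assume (1) and hold for all initial clouds. The filters may have different numbers of actions.

**Proposition 1.** *For a steady filter put $V_t=1/\sigma_t(0)$. There are $\kappa\in(0,1)$ and $C<\infty$ such that*
$$E[V_{t+1}\mid Q_t^1,\dots,Q_t^N]\le\kappa V_t+C.$$
*Almost surely, $\sigma_t(0)\ge t^{-2}$ for all large $t$.*

The proof is in Appendix A. The next two propositions separate errors of three filters from errors of two.

**Proposition 2.** *For three independent steady filters, almost surely, in every sufficiently late round $t$ at least one has margin $U_t\ge(\log t)^{3/2}$.*

The proof is in Appendix B. Applying the proposition to three copies of one filter gives $P(U_t<(\log t)^{3/2})^3\to0$. Hence every steady filter satisfies
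$$\sigma_t(0)\to1\quad\text{in probability.}\tag{3}$$

**Proposition 3.** *Take two independent steady filters with beliefs $\sigma_t,\sigma'_t$, actions $a,a'\ne0$, and $\varepsilon>0$. Almost surely there are infinitely many $t$ with both $\sigma_t(a)>1-\varepsilon$ and $\sigma'_t(a')>1-\varepsilon$.*

The proof is in Appendix C. Together the propositions give the characterisation.

**Theorem 1.** *Consider the process of Section 3.1 in any finite game, with any initial clouds and any fixed $N$ satisfying (1).*

*(a) If $s$ is not 2-fault tolerant, the probability of settling on $s$ is zero.*

*(b) If $s$ is a 2-fault tolerant strict Nash equilibrium, then with positive probability $s$ is played in every round.*

*Proof.* (a) There are a player $i$, a set $J$ of at most two opponents, and a profile $\tilde s^{-i}$ that differs from $s^{-i}$ exactly on $J$, such that $s^i$ is not a best response to $\tilde s^{-i}$. Write $\sigma_t^j$ for the belief of $i$ about $j$. By continuity there is $\varepsilon>0$ such that $i$ does not play $s^i$ when
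$$\sigma_t^j(\tilde s^j)>1-\varepsilon\quad\text{for all }j\ne i.\tag{4}$$

Fix a round $t_0$ and condition on the history before it. Continue copies of the filters of $i$ with the same random numbers, but feed them $s^{-i}$ for ever. The copies are independent steady filters. On the event that $s$ is played from $t_0$ onwards, they coincide with the real filters.

By Proposition 3 there are almost surely rounds $t_1<t_2<\cdots$, determined by the copies in $J$, at which those copies satisfy (4). If $|J|=1$, adjoin an auxiliary filter to apply the proposition. If $J$ is empty, take all rounds after $t_0$. The remaining copies are independent of these times. By (3), the probability that they all satisfy (4) at $t_n$ tends to one.

Thus the copies almost surely satisfy (4) in some round after $t_0$. Playing $s$ from $t_0$ onwards therefore has probability zero. A union over $t_0$ proves (a).

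(b) Feed copies of all the filters with $s$ from the first round. Fix $i$ and an action $a\ne s^i$. The advantage of $s^i$ over $a$ is positive against $s^{-i}$, and non-negative against profiles with one or two deviators. Its expectation under the beliefs of $i$ is therefore at least
$$c\prod_{j\ne i}\sigma_t^j(s^j)-C\sum_{\substack{|J|=3\\ i\notin J}}\ \prod_{j\in J}\bigl(1-\sigma_t^j(s^j)\bigr),$$
with $c>0$. By Propositions 1 and 2 and by (2), almost surely this is eventually at least
$$c\,t^{-2(I-1)}-C'e^{-(\log t)^{3/2}}>0.$$

Let $E_t$ be the event that every $s^i$ is the unique best response to the copies' beliefs in all rounds from $t$ onwards. We have shown that $P(E_t)>0$ for some $t$. The predicted clouds of the copies form a time-homogeneous Markov chain, whose law in round $t$ is absolutely continuous. So the configurations from which this event has positive probability form a set of positive Lebesgue measure.

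The predicted clouds in round 1 have an everywhere positive density. Hence $P(E_1)>0$. On $E_1$, induction on the round shows that the real filters equal the copies and that $s$ is always played. ∎

Part (a) leaves open the possibility that an agreement suffers only brief interruptions. In two-player, two-action coordination games it is in fact replaced by the other agreement, however much worse that one is.

**Theorem 2.** *Consider the process of Section 3.1 in a two-player, two-action game with two strict Nash equilibria, with any initial clouds and any fixed $N\ge1$. Almost surely, for every $m$, each of the two equilibria is played for $m$ consecutive rounds infinitely often.*

The proof is in Appendix D.

## 5. Examples

### 5.1 Two-robot tasks

With at most three players, 2-fault tolerance says that each player's action is a best response to everything. Under (1), a team of that size can settle only on dominant actions, with ties allowed.

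The material handling game of [5, Table 4] rewards two robots for choosing the same one of three forces. It has no dominant action, so under (1) play almost surely never settles. The same holds for the corridor game of [5] at every checkpoint with two feasible joint moves. In the collision avoidance game [5, Table 2], Theorem 2 shows that the two vehicles exchange their agreed altitudes infinitely often.

These are statements about an infinite horizon. They do not conflict with good performance in short simulations.

### 5.2 A threshold in the size of the team

Let $I$ robots choose from a common set of at least two actions. Let their common reward be the number of pairs that choose the same action. The pure equilibria are the unanimous profiles, since otherwise a member of a smallest group gains by joining another group. They are all strict.

Suppose $I\ge3$ and two opponents deviate to the same action, which is the worst case. A robot matches $I-3$ others by staying and two by following. Unanimity is therefore 2-fault tolerant exactly when $I\ge5$, the case $I=2$ being covered by Section 5.1. Under (1), teams of at most four almost surely never settle, while teams of five or more settle with positive probability.

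## 6. Conclusions

The convergence conclusions of [5] cannot be transferred to the bootstrap particle filter by taking any fixed number of particles. Above the threshold (1), the strict equilibria that can be kept are exactly the 2-fault tolerant ones.

Theorem 1(b) asserts positive probability only. Whether play must settle somewhere when such an equilibrium exists is not decided here. Other resampling schemes, smooth best responses and growing numbers of particles are also outside the scope of the theorems.

## Appendix A. Proof of Proposition 1

Condition on the predicted cloud in round $t$. A particle of the next predicted cloud has a random parent $q$ and an independent noise $\chi\eta$, with $\eta$ standard Gaussian. Its value of $1/h_0$ is
$$1+\sum_{b=1}^k e^{-D_b(q)}e^{\chi(\eta_b-\eta_0)}.$$
The resampling weights give $E\sum_b e^{-D_b(q)}=V_t-1$. Put
$$\bar\eta=\frac1k\sum_{b=1}^k\eta_b,\qquad v=\chi^2(1+1/k),\qquad G=e^{\chi(\eta_0-\bar\eta)-v/2}.$$
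Then $EG=1$. The variable $\eta_b-\bar\eta$ is independent of $G$ and has variance $1-1/k$. Hence
$$E[1/h_0\mid G]=1+(V_t-1)e^{-\chi^2/k}/G.$$

Now $V_{t+1}$ is the harmonic mean of the $N$ independent values of $1/h_0$. The harmonic mean HM is concave, so Jensen's inequality gives $EV_{t+1}\le\Psi(V_t-1)$, where
$$\Psi(x)=E\,\mathrm{HM}\bigl(1+xe^{-\chi^2/k}/G_m:\ m\le N\bigr).$$
Let $\bar G$ be the average of the $G_m$. By dominated convergence,
$$\Psi(x)/x\to\kappa_0=e^{-\chi^2/k}E[1/\bar G]\qquad(x\to\infty).$$

Let $\bar G'$ be the same average with $G_1$ replaced by 1. Exchangeability, and the independence of $G_1$ and $\bar G'$, give
$$E\frac1{\bar G}-1=E\frac{1-G_1}{\bar G}=E\frac{(1-G_1)^2}{N\bar G\bar G'}\le\frac{e^v-1}{N}\Bigl(\frac N{N-1}\Bigr)^2E G^{-2}\le\frac{4ve^{4v}}N\le\frac{\chi^2}k.$$
The first inequality bounds both averages below by $N^{-1}\sum_{m\ge2}G_m$ and uses Jensen's inequality. The others use $EG^{-2}=e^{3v}$ and (1).

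Thus $\kappa_0<1$. As $\Psi$ is increasing and finite, $\Psi(x)\le\kappa x+C$ for some $\kappa<1$. This proves the drift inequality. It gives $\sup_tEV_t<\infty$, and the last assertion follows from Markov's inequality and the Borel–Cantelli lemma. ∎

In particular, if all particles start at a point $y$, then
$$EV_t\le C\bigl(1+\kappa^te^{-u(y)}\bigr).\tag{5}$$

## Appendix B. Proof of Proposition 2

Positive constants $c,C,\lambda$ may change from line to line. They depend on $N$, $\chi$, the number of filters and their numbers of actions.

### B.1 Regeneration blocks

We use the splitting technique of Nummelin [13]. This subsection does not require (1).

In one resampling step, all $N$ particles choose the same parent with probability $\sum_mw_m^N\ge N^{1-N}$. Put $p=N^{1-N}/2$. The law of the parent indices can then be written as
$$p\mu_w+(1-p)\mu'_w,$$
where $\mu_w$ gives all particles one parent, chosen with probability proportional to $w_m^N$. Both laws $\mu_w$ and $\mu'_w$ are Lipschitz in $w$ in total variation.

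Take $d$ filters. In each round let each toss an independent coin with success probability $p$, and use $\mu_w$ on success and $\mu'_w$ otherwise. A *block* ends when all $d$ coins succeed. Each cloud is then a single point.

Write $Y_n=(Y_n^1,\dots,Y_n^d)$, $n\ge0$, for these points, and $\mathcal F_n$ for the history up to that time. For steady filters, $Y_n$ is a Markov chain. Block $n$ leads from $Y_n$ to $Y_{n+1}$.

Let $L_n$ be the length of block $n$, and $R_n$ the sum of the norms of all its noise vectors. The pairs $(L_n,R_n)$ are independent and identically distributed, with an exponential moment. During the block, every particle of filter $j$ is within $R_n$ of $Y_n^j$.

**Lemma 1.** *Start a block of steady filters at $y$. For each $j$ choose a set $B_j$ of non-zero actions, and put $g_j=\min_{b\notin B_j}D_b(y^j)$, with $\min\emptyset=\infty$. The block can be coupled with vectors $\zeta^1,\dots,\zeta^d$ which, given $L$, are independent $\mathcal N(0,\chi^2L\,\mathrm{Id})$, so that for each $j$*
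$$P\bigl(Y_1^j-y^j-\zeta^j\notin\operatorname{span}\{\nu_b:b\in B_j\}\bigr)\le Ce^{-\lambda g_j}.$$

*Proof.* Given all the coins, the filters are independent, so we treat one and drop $j$. Run a twin with the same coins and noise, but with weights computed from
$$h^B=\Bigl(1+\sum_{b\in B}e^{-D_b}\Bigr)^{-1}.$$
Throughout the block, $1\ge h_0/h^B\ge1-ke^{-g+\sqrt2R}$. Couple the parent indices maximally while the two filters agree. Given the coins and noise, they separate with probability at most $\min(1,CLe^{-g+\sqrt2R})$. Since $\min(1,x)\le x^\lambda$ for $0<\lambda\le1$, the expectation of this is at most $Ce^{-\lambda g}$ for small $\lambda$.

The twin's weights depend only on projections onto $\mathcal V=\operatorname{span}\{\nu_b:b\in B\}$. Its parent indices are therefore independent of the noise components in $\mathcal V^\perp$. Its displacement is the sum of $L$ noise vectors along an ancestral line. Given the coins, the $\mathcal V^\perp$-component of that displacement is thus centred Gaussian with covariance $\chi^2L\,\mathrm{Id}$. Adding an independent Gaussian vector of the same variance in $\mathcal V$ gives $\zeta$. ∎

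Applying Lemma 1 in successive blocks gives identically distributed pairs $(L_n,\zeta_n)$, each independent of $\mathcal F_n$. Put $W_n=\sum_{i<n}\zeta_i$.

### B.2 Recovery from low margins

Fix a large integer $T$, and set
$$\Lambda=(\log T)^2,\qquad\rho=\Lambda^2.$$
A point $y$ is *admissible* if $u(y^j)\ge-\Lambda$ for all $j$. A quantity is *negligible* if it is $O(T^{-A})$ for every $A$, uniformly over admissible starting points. We omit $j$ in statements about one filter.

**Lemma 2.** *(a) From $y$, the probability that $u(Y_n)<-r$ for some $1\le n\le2T$ is at most $CT^2e^{-r}(1+e^{-u(y)})$ plus a negligible term.*

*(b) If $u(y)\ge-2\Lambda$, then with probability at least $\Lambda^{-C}$ there is $n\le\Lambda^C$ with $u(Y_n)\ge\rho+1$.*

*Proof.* (a) By (2), the law $\mu_w$ chooses particle $m$ with probability at most
$$\frac{h_0(Q_t^m)}{\max_lh_0(Q_t^l)}\le e^{u(Q_t^m)}V_t.$$
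A block therefore ends in round $t$ with $u<-r$ with probability at most $Ne^{-r}EV_t$. Sum over $t\le T^2$ and use (5). The probability that $2T$ blocks take more than $T^2$ rounds is negligible.

(b) By (5) there are a constant $C_1$ and a deterministic round $t\le C\Lambda$ with $P(V_t\le C_1)\ge1/2$. With conditional probability at least $p^d/N$, a block ends in that round at the heaviest particle. That particle has $u\ge-\log C_1$. From there, a one-round block with all noise vectors close to a large multiple of $e_0$ reaches any fixed level $r_1$ with probability bounded below.

Suppose next that $u\ge r\ge r_1$, with $r_1$ large. By Donsker's theorem, with probability at least $c$, all the $D_b(W_n)$ stay above $-r/2$ for $\lceil r^2\rceil$ steps and end above $r$. Use Lemma 1 with $B=\emptyset$. The probability of a first discrepancy during these steps, while $u\ge r/2$, is at most $Cr^2e^{-\lambda r/2}\le c/2$.

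So level $2r$ is reached with probability at least $c/2$. Repeating this $O(\log\rho)$ times takes $O(\rho^2)$ blocks and succeeds with probability at least $\rho^{-C}$. ∎

### B.3 A projection that removes the effect of the weights

Lemma 1 confines the effect of unequal weights to the span of certain $\nu_b$, but says nothing about its sign. We use functions that are constant in those directions near the boundary. A related device, test functions that are constant near a corner, is used for reflected Brownian motion in [14].

Let $\Pi$ be the Euclidean projection onto $\mathcal K=\{q:u(q)\ge\rho\}$. Since $\langle\nu_b,\nu_{b'}\rangle=1+\mathbf 1_{b=b'}$, the optimality conditions give
$$\Pi q=q+\sum_b\alpha_b\nu_b,\qquad\alpha_b=(\rho-M-D_b(q))_+,\qquad M=\sum_b\alpha_b.$$
For every set $B$ we have $M\ge\sum_{b\in B}(\rho-M-D_b(q))$, with equality for $B=\{b:\alpha_b>0\}$. Hence
$$M(q)=\max_B\frac{\sum_{b\in B}(\rho-D_b(q))}{|B|+1},$$
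which is convex. It follows that
$$x_b(q):=D_b(\Pi q)-\rho=(D_b(q)+M(q)-\rho)_+$$
is non-negative and convex. It is $\sqrt2$-Lipschitz and equals $D_b-\rho$ on $\mathcal K$. If $u(q)\le\rho$, some $x_b(q)$ is zero.

If $u(q)\ge-4\Lambda$ and $T$ is large, then $M\le k(\rho+4\Lambda)/(k+1)\le\rho$. For such $q$,
$$x_b(q)\le D_b(q)_+,\qquad\text{and}\qquad D_b(q)\le3\Lambda\ \Longrightarrow\ \alpha_b\ge\frac{\rho}{k+1}-7\Lambda\ge2\Lambda,\quad x_b(q)=0.\tag{6}$$

In block $n$, apply Lemma 1 with $B=\{b:D_b(Y_n)\le\Lambda\}$. Suppose that $u(Y_n)\ge-2\Lambda$, that $R_n,|\zeta_n|\le\Lambda$, and that the coupling succeeds. Then $q=Y_n+\zeta_n$ satisfies the hypotheses of (6) for every $b\in B$. Moreover $Y_{n+1}=q+\sum_{b\in B}t_b\nu_b$ with $|t_b|\le2\Lambda$. The multipliers $\alpha_b-t_b$ remain non-negative, so the optimality conditions give
$$\Pi Y_{n+1}=\Pi(Y_n+\zeta_n).\tag{7}$$
Given $\mathcal F_n$ with $u(Y_n)\ge-2\Lambda$, identity (7) thus fails with probability at most $Ce^{-\lambda\Lambda}$.

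Let $\Gamma$ be the event that the suppositions above hold for all filters and all $n\le2T$. By Lemmas 1 and 2(a), $P(\Gamma^c)$ is negligible.

**Lemma 3.** *Start at an admissible point. Choose $d'\le d$ of the filters and an action $b_j\ne0$ for each, and put $X_n^j=x_{b_j}(Y_n^j)$.*

*(a) Outside a negligible event, $X_{n'}^j\ge X_n^j-\Lambda^2\sqrt{n'-n}$ for all $n<n'\le T$.*

*(b) For $1\le\ell\le T$ and $r\ge\Lambda$, up to a negligible term,*
$$P(X_\ell^j\le r\text{ for all chosen }j)\le C\Bigl(\frac r{\sqrt\ell}\Bigr)^{d'}+\frac{\Lambda^C\sqrt\ell}{r^2}.$$

*Proof.* Let $\gamma_n$ be a measurably chosen subgradient of $x_b$ at $Y_n$. Then $|\gamma_n|\le\sqrt2$, and $\gamma_n=\nu_b$ when $u(Y_n)>\rho$. On $\Gamma$, convexity and (7) give
$$X_{n+1}-X_n\ge\langle\gamma_n,\zeta_n\rangle.\tag{8}$$
By symmetry of $\zeta_n$, the variables $\langle\gamma_n,\zeta_n\rangle\mathbf 1_{|\zeta_n|\le\Lambda}$ are martingale differences. Azuma's inequality proves (a).

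For (b), we first show that
$$E\,\#\{n<\ell:u(Y_n)\le\rho\}\le\Lambda^C\sqrt\ell.\tag{9}$$
Put $\psi(x)=\sqrt\ell\,(1-e^{-x/\sqrt\ell})$ for $x\ge0$. It is increasing and bounded by $\sqrt\ell$, with $|\psi''|\le\ell^{-1/2}$ and $\psi(1)\ge1/2$. Taylor's formula and the convexity of $x_b$ give
$$E[\psi(x_b(Y_n+\zeta_n))\mid\mathcal F_n]\ge\psi(X_n)-C/\sqrt\ell.$$
By the conditional form of (7), the process
$$Z_n=\psi(X_n)+Cn/\sqrt\ell+\sqrt\ell\;\#\{i<n:u(Y_i)<-2\Lambda\}$$
is therefore a submartingale for a suitable $C$.

Let $m\le\Lambda^C$ be the time bound in Lemma 2(b). Suppose $X_n=0$ and $u(Y_n)\ge-2\Lambda$. Optional stopping at the first visit to $\{u\ge\rho+1\}$, capped at $n+m$, gives
$$E[Z_{n+m}-Z_n\mid\mathcal F_n]\ge\Lambda^{-C}.$$
On the other hand,
$$\sum_{n<\ell}E[Z_{n+m}-Z_n]\le m\,E[Z_{\ell+m}-Z_0]\le\Lambda^C\sqrt\ell.$$
Comparing these bounds, summing over $b$ and using Lemma 2(a) proves (9).

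Now put $\mathcal E_n=\sum_{i<n}\langle\gamma_i-\nu_b,\zeta_i\rangle$. By (9) and Doob's inequality,
$$P\Bigl(\max_{n\le\ell}|\mathcal E_n|>r\Bigr)\le\Lambda^C\sqrt\ell/r^2.$$
Outside this event and $\Gamma^c$, inequality (8) and $X_n\ge0$ show that $X_\ell\le r$ implies
$$\max_{n\le\ell}D_b(W_\ell-W_n)\le3r.$$

Given the block lengths, the processes $D_{b_j}(W_n^j)$ are independent Brownian motions sampled at the ends of blocks, over a total time of at least $\ell$. Outside a negligible event, these motions oscillate by at most $\Lambda\le r$ within each block. Each time-reversed motion must then stay below $4r$. By the reflection principle this has probability at most $Cr/\sqrt\ell$ for each filter, which proves (b). ∎

### B.4 Three filters

Take $d=3$ and condition on $Y_0$, which is admissible for large $T$. Let $A_T$ be the event that all three margins are below $\Lambda$ in some round of block $T$. On $A_T\cap\Gamma$, (6) gives actions $b_1,b_2,b_3$ with $X_T^j=0$ for all $j$. There are finitely many choices of these actions, so fix one.

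Put $\ell_i=\lfloor T^{0.9^i}\rfloor$ for $0\le i\le14$. By Lemmas 3(a) and 2(a), outside a negligible event the equalities $X_T^j=0$ imply, for every $1\le i\le14$, that $Y_{T-\ell_i}$ is admissible and
$$X^j_{T-\ell_i}\le\Lambda^2\sqrt{\ell_i}\qquad(j=1,2,3).$$
Given an admissible state at time $T-\ell_{i-1}$, Lemma 3(b) bounds the probability of the $i$th of these events by
$$\Lambda^C\Bigl[(\ell_i/\ell_{i-1})^{3/2}+\sqrt{\ell_{i-1}}/\ell_i\Bigr].$$
The first term in brackets has order $\ell_{i-1}^{-0.15}$ and dominates the second, which has order $\ell_{i-1}^{-0.4}$. By the Markov property and $0.9^{14}<1/4$,
$$P(A_T)\le\Lambda^C(\ell_{14}/T)^{3/2}\le\Lambda^CT^{-9/8}$$
for large $T$. This is summable, so almost surely only finitely many $A_T$ occur.

By the law of large numbers, the rounds $t$ of block $T$ eventually satisfy $t\le CT$, and hence $(\log t)^{3/2}\le\Lambda$. Proposition 2 follows. ∎

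## Appendix C. Proof of Proposition 3

We use the following form of Lévy's zero–one law. For decreasing events $A_n$, the probability $P(A_n\mid\mathcal F_n)$ tends almost surely to the indicator of $\bigcap_nA_n$. So an outcome that infinitely often has a conditional probability bounded below of occurring later does occur infinitely often. We call this the *repetition principle*.

### C.1 A recurrence criterion

The next lemma uses the Lyapunov function method of Lamperti [15], with a correction that absorbs the behaviour near the axes. Components are written as subscripts in this lemma.

**Lemma 4.** *Let $(u_1,u_2)$ be an adapted process in $\mathbb R^2$ whose increments at each step are at most $\delta_1,\delta_2$. Suppose that, given the past and with fixed constants:*

*(i) $Ee^{\lambda|\delta_j|}\le C$, $E\delta_j^2\ge c$ and $E\delta_j\le Ce^{-\lambda u_j}$, for $j=1,2$;*

*(ii) $P(\delta\ne\xi)\le Ce^{-\lambda\min(u_1,u_2)}$, where $\xi$ has a fixed law with an exponential moment, mean zero and covariance $v\,\mathrm{Id}$, $v>0$.*

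*Then $\liminf\max(u_1,u_2)<\infty$ almost surely.*

*Proof.* Put $\beta=\lambda/4$. Let $\varphi$ be the $C^2$ function that vanishes on $(-\infty,0]$ and has $\varphi''(z)=2-2e^{-\beta z_+}$. It is non-decreasing, and
$$\varphi(z)\le z_+^2,\qquad\varphi(z)=z_+^2+O(1+z_+),\qquad\varphi'(z)=2z_++O(1).$$
For a large constant $K$, put
$$z_j=u_j-K,\qquad H=3+\varphi(z_1)+\varphi(z_2),\qquad F=\log\log.$$
The increment of $H$ is at most
$$\Delta=\sum_j[\varphi(z_j+\delta_j)-\varphi(z_j)]=\sum_j\varphi'(z_j)\delta_j+O(|\delta|^2).$$

For large $H$, expand $F$ on the event $|\delta|\le H^{1/4}$. The complement contributes less than any negative power of $H$. This gives
$$\frac{EF(H+\Delta)-F(H)}{F'(H)}=E\Delta-\Bigl(1+\frac1{\log H}\Bigr)\frac{E\Delta^2}{2H}+O(H^{-1/2}).\tag{10}$$
We may assume $z_1\le z_2$, so that $z_2$ has order $\sqrt H$. By (i) and $\varphi''\le2$, the second coordinate contributes at most $E\delta_2^2+O(1/H)$ to $E\Delta$.

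*Case $u_1<K/2$.* The first coordinate contributes at most $E(\delta_1-K/2)_+^2$, which is at most $c/2$ for large $K$. Since $\varphi(z_1)=\varphi'(z_1)=0$, we have $E\Delta^2/(2H)=2E\delta_2^2+O(H^{-1/2})$. So (10) is at most $-c/2+O(H^{-1/2})$.

*Case $u_1\ge K/2$.* Put $z=(z_1)_+$ and $\omega=e^{-2\beta u_1}$. By (ii) and the Cauchy–Schwarz inequality, replacing $\delta$ by $\xi$ changes second moments by $O(\omega)$. It changes $E\varphi(z_1+\delta_1)$ by $O((1+z)\omega)$. Taylor's formula gives
$$E\varphi(z_1+\xi_1)-\varphi(z_1)\le v-c'e^{-\beta z},\qquad c'=E[\xi_1^2e^{-\beta|\xi_1|}]>0.$$
Also $E\Delta^2/(2H)=2v+O(\omega)+O(H^{-1/2})$. Hence (10) is at most
$$-c'e^{-\beta z}+C(1+z)\omega-\frac{2v}{\log H}+O(H^{-1/2}),$$
with $C$ independent of $K$. Since $u_1\ge z+K/2$, the first term dominates the second for large $K$.

In both cases (10) is negative once $H$ exceeds some $H_0$. Started at any time and stopped when $H\le H_0$, the process $F(H)$ is thus a non-negative supermartingale, and converges to a finite limit. Therefore $H\to\infty$ has probability zero. ∎

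For two steady filters take $u_j=u(Y_n^j)$, attained at an action $b_j$. Use Lemma 1 with $B_j=\emptyset$, and put
$$\delta_j=D_{b_j}(Y_{n+1}^j-Y_n^j),\qquad\xi_j=D_{b_j}(\zeta_n^j).$$
The exponential moment follows from $|\delta_j|\le\sqrt2R_n$. Lemma 1 gives (ii), and with the Cauchy–Schwarz inequality it gives the bound on $E\delta_j$. A one-round block with all noise vectors within $1/4$ of $e_0$ has $\delta_j\ge1/2$, which bounds $E\delta_j^2$ below.

So almost surely there is an integer $A$ with $\max_ju(Y_n^j)\le A$ infinitely often. From such a state, a one-round block with all noise vectors near $-(A+1)e_0$ makes both values of $u$ negative. This has probability bounded below.

Let $E_{aa'}$ be the event that, for infinitely many $n$, coordinate $a$ is largest in $Y_n^1$ and coordinate $a'$ is largest in $Y_n^2$. The repetition principle gives
$$P_y\Bigl(\bigcup_{a,a'\ne0}E_{aa'}\Bigr)=1\quad\text{for every }y.\tag{11}$$
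It remains to show that each $E_{aa'}$ has probability one.

### C.2 Typical positions

Put
$$\mathcal G_T(\epsilon)=\{y:\ |y|\le\sqrt T/\epsilon,\ \ u(y^j)\ge\epsilon\sqrt T\text{ for }j=1,2\}.$$
We claim that, from every fixed starting point,
$$\lim_{\epsilon\to0}\ \limsup_{T\to\infty}P(Y_T\notin\mathcal G_T(\epsilon))=0.\tag{12}$$

By (6) and Lemma 3(b) with $d'=1$, we have $P(u(Y_T^j)<\epsilon\sqrt T)\le C\epsilon+o(1)$.

For the norm, note that $\mathcal K-\rho e_0$ is a closed convex cone. The function $g(q)=|\Pi q-\rho e_0|^2$ therefore has the 2-Lipschitz gradient $2(\Pi q-\rho e_0)$. Hence $Eg(q+\zeta)\le g(q)+E|\zeta|^2$. Apply this block by block, discarding paths once (7) has failed, to obtain
$$E[g(Y_T^j);\Gamma]\le g(Y_0^j)+CT.$$
Here $g(Y_0^j)=O(\rho^2)$, and $|Y_T^j-\Pi Y_T^j|\le\sqrt2\rho$ on $\Gamma$. Markov's inequality completes the proof of (12).

### C.3 Prescribed actions

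Fix $a,a'\ne0$ and put $f(y)=P_y(E_{aa'})$, so that $f(y)=E_yf(Y_m)$ for every $m$. We show that, for large $T$,
$$f\ge c(\epsilon)>0\quad\text{on }\mathcal G_T(\epsilon).\tag{13}$$

Let $y\in\mathcal G_T(\epsilon)$. Let the two filters have $k_1$ and $k_2$ non-zero actions, and put $\theta=1/(k_1k_2)$. The dynamics are invariant under permutations of the non-zero actions of each filter. By (11), some such permutation $y'$ of $y$ has $f(y')\ge\theta$. It also lies in $\mathcal G_T(\epsilon)$.

Take $m=\lfloor c_1T\rfloor$. By Doob's inequality, if $c_1=c_1(\epsilon)$ is small, the event
$$A=\Bigl\{\max_{n\le m}|W_n|\le\epsilon\sqrt T/3\Bigr\}$$
has probability at least $1-\theta/4$. Use Lemma 1 with $B_j=\emptyset$. As long as both values of $u$ are at least $\epsilon\sqrt T/2$, the chain follows the walk for these $m$ steps, except with probability $o(1)$. Hence, for large $T$,
$$E[f(y'+W_m);A]\ge\theta/2.$$

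Put $t_n=L_0+\dots+L_{n-1}$ and $\widetilde W_n=W_n+(t_n/t_m)(y'-y)$. For a path $w$ define
$$\Phi(w)=f(y+w_m)\,\mathbf 1\{u(y^j+w_n^j)\ge\epsilon\sqrt T/2\text{ for all }j\text{ and }n\le m\}.$$
Since $u$ is concave and $\sqrt2$-Lipschitz, $\Phi(\widetilde W)=f(y'+W_m)$ on $A$. Thus $E\Phi(\widetilde W)\ge\theta/2$.

Given the block lengths, $\widetilde W$ is a shift of the Gaussian path $W$. Its likelihood ratio has second moment
$$\exp\bigl(|y'-y|^2/(\chi^2t_m)\bigr)\le C(\epsilon).$$
As $0\le\Phi\le1$, the Cauchy–Schwarz inequality gives $E\Phi(W)\ge\theta^2/(4C(\epsilon))$. The coupling started from $y$ gives $f(y)\ge E\Phi(W)-o(1)$, uniformly in $y$. This proves (13).

By Lévy's law, $f(Y_T)$ converges almost surely to the indicator of $E_{aa'}$. So (13) gives
$$P(E_{aa'})\ge\limsup_TP(Y_T\in\mathcal G_T(\epsilon)).$$
Letting $\epsilon\to0$ and using (12) yields $P(E_{aa'})=1$.

Finally, suppose that $a$ and $a'$ are largest coordinates at the end of a block. With probability bounded below, all noise vectors in the next round are close to a fixed large multiple of $e_a$ in the first filter and of $e_{a'}$ in the second. Both beliefs then exceed $1-\varepsilon$. The repetition principle proves Proposition 3. ∎

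## Appendix D. Proof of Theorem 2

Label the actions so that the strict equilibria are $(0,0)$ and $(1,1)$, and write $D(q)=q_0-q_1$. There is $K_0$ such that a player plays 0 when all its predicted particles have $D\ge K_0$, and plays 1 when they all have $D\le-K_0$.

Form the blocks of Section B.1 for the two real filters. Put $u_j=D(Y_n^j)$, and let $\delta_j$ be its increment over the next block. We check the hypotheses of Lemma 4, with constants that may now depend on the game. The exponential moment and the lower bound on $E\delta_j^2$ hold as in Section C.1, whatever is observed.

For (ii), run two steady filters from the same points with the same random numbers. They agree with the real filters throughout the block unless $\sqrt2R>\min(u_1,u_2)-K_0$. This has probability at most $Ce^{-\lambda\min(u_1,u_2)}$. Lemma 1, applied to the steady filters with $B_j=\emptyset$, now gives (ii).

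To bound $E\delta_j$, follow the average of $D$ over cloud $j$. The noise does not change it in expectation. Resampling changes it in conditional expectation by
$$\sum_m(w_m-1/N)\bigl(D(Q^m)-u_j\bigr).$$
If action 1 is observed, the weights decrease with $D$, and this is non-positive by Chebyshev's sum inequality. If action 0 is observed, it is at most $CR\min(1,e^{-u_j+\sqrt2R})$. Whether a round belongs to the block is known before that round begins. Summing over rounds therefore gives
$$E\delta_j\le C\,E\bigl[LR\min(1,e^{-u_j+\sqrt2R})\bigr]\le Ce^{-\lambda u_j}.$$

By Lemma 4, almost surely there is an integer $A\ge0$ with $\max(u_1,u_2)\le A$ infinitely often. From such a state, suppose that all noise vectors in the next round lie within $1/2$ of $(A+K_0+m)e_1$, and that those of the following $m-1$ rounds have norm at most $1/2$. This event has a fixed positive probability. On it, every predicted particle has $D\le-K_0$ for $m$ rounds, so $(1,1)$ is played throughout.

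The repetition principle gives infinitely many such runs. Exchanging the labels gives the same for $(0,0)$. Condition (1) has not been used. ∎
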